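# ON THE RANK OF LARGE GENERIC (COUPLED) DECOMPOSITIONS IN MULTILINEAR RANK-$(L_r,L_r,1)$ TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting the terms of a decomposition in multilinear rank-$(L_r,L_r,1)$ terms gives a polyadic decomposition with $\sum L_r$ terms. We ask when it is canonical, and what the rank is when it is not. We consider $N\ge1$ coupled complex $I\times J\times K$ tensors, $I\le J$, whose common factor matrix has full column rank and whose other factors are generic. We assume that $N$, $\max L_r$, and $J/I$ are bounded, that $I$ is large, and that $\sum L_r\le0.21NI^2$. Let $x=N\sum L_r(L_r-1)/(NIJ-\sum L_r)$ be bounded away from the positive integers. We prove that the coupled rank is then obtained from $\sum L_r$ by omitting the $\lfloor x\rfloor$ largest summands. If moreover $x<1$, every coupled canonical polyadic decomposition arises by splitting the given terms. For $I=J$, $L_r=L$, and $N(L-1)\ge4$, the asymptotically sharp threshold for this property is $I^2/(L(L-1)+L/N)$ terms.

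**Key words.** coupled decompositions, tensor rank, canonical polyadic decomposition, block term decomposition, transcendence degree

**AMS subject classifications.** 15A69, 15A23, 14N07

## 1. Introduction

Sørensen, Domanov, and De Lathauwer [13] study two models for tensors that share a factor matrix. The coupled canonical polyadic decomposition (CPD) has the least possible number of coupled rank-1 terms, called the coupled rank. The coupled block term decomposition (BTD) has $R$ terms of multilinear rank $(L_r,L_r,1)$. It is handled in [12, 13] as a polyadic decomposition (PD) with $R_{\rm tot}=\sum L_r$ terms and collinear columns in the common factor.

For $L_r=1$, the working condition [13, (4.14)] determines the coupled rank. Its analogue [13, (5.26)] for $L_r=L>1$ gives uniqueness of the BTD, but competing decompositions are only allowed $R$ terms. This leaves a basic question. *What is the coupled rank of a coupled BTD, and does a coupled CPD reveal the block terms?* The second part asks whether a BTD can be found by computing a CPD and grouping collinear columns.

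For a single tensor the answer is known when there are few terms. It is classical when the first two factor matrices have full column rank; see [3]. Results on uniqueness of one factor matrix [4, 8] go further. For instance, the compound matrix condition of [4] uses minors of order $R_{\rm tot}-R+2$, and so requires $R_{\rm tot}-R\le\min(I,J)-2$. To our knowledge, the available criteria, including those of Kruskal type [11], cover only $R=O(I+J)$ terms when all $L_r\ge2$. Lower bounds from linear flattenings cannot exceed $8\max(I,J,R)$ [6]. In contrast, for $L_r=L$ the BTD itself is generically unique up to $R=\min((I-L)(J-L),K)$ [5, Theorem 2.16].

We answer the question for quadratically many generic terms. We assume that the common factor has full column rank, that $I\le J$ are large and comparable, that $N$ and the $L_r$ are bounded, and that $R_{\rm tot}\le0.21NI^2$. In this range the coupled rank falls below $R_{\rm tot}$ in steps, and each step removes one entire block term. We locate the steps asymptotically and give the exact rank between them. For a single tensor with $I=J$ and $L_r=L\ge5$, the first step is at $R\sim I^2/L^2$, far below the uniqueness bound. Coupling any fixed number of tensors does not move it past $I^2/(L(L-1))$.

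The lower bound rests on transcendence degrees, a classical tool in algebraic complexity [2]. The closest use we know is Li's recent proof of rank additivity for the direct sum of two generic cubical tensors [10]. In our problem many terms lie in the same two spaces, and the unknown coefficients can outnumber the parameters of the data. The main step, Proposition 5.4, bounds how much these coefficients can contribute. The upper bound adapts the stationarity argument of Taveira Blomenhofer and Casarotti [1], which goes back to Ådlandsvik and Nenashev.

Section 2 recalls the decompositions, and section 3 states the results. Sections 4 and 5 prove the upper and the lower bound. Section 6 lists what remains open.

**1.1. Notation.** We work over $\mathbb C$ and assume $I\le J$. The outer product is denoted by $\circ$ and the cardinality of $S$ by $|S|$. A property is *generic* if it holds on a nonempty Zariski open set. We put
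$$V=(\mathbb C^{I\times J})^N,\qquad m=NIJ,\qquad d=N(I+J-1).$$
The components of $Y\in V$ are written $Y^{(n)}$. For $\ell\le I$, let $\Sigma_\ell\subseteq V$ consist of the tuples whose components all have rank at most $\ell$. This variety is irreducible, and
$$\dim\Sigma_\ell=d\ell-N\ell(\ell-1).\tag{1.1}$$

## 2. Coupled CPD and coupled BTD

Consider tensors $\mathcal X^{(n)}\in\mathbb C^{I\times J\times K}$ given by
$$\mathcal X^{(n)}=\sum_{r=1}^R\big(\mathbf A^{(r,n)}\mathbf B^{(r,n)T}\big)\circ\mathbf c^{(r)},\qquad n\in\{1,\dots,N\},\tag{2.1}$$
where $\mathbf A^{(r,n)}\in\mathbb C^{I\times L_r}$, $\mathbf B^{(r,n)}\in\mathbb C^{J\times L_r}$, and $I\ge L\ge L_1\ge\dots\ge L_R\ge1$. Throughout, $\mathbf C=[\mathbf c^{(1)},\dots,\mathbf c^{(R)}]$ has full column rank.

A coupled PD has the form $\mathcal X^{(n)}=\sum_{q=1}^Qp_q^{(n)}\circ\widehat{\mathbf c}_q$ with $p_q\in\Sigma_1$. The least possible $Q$ is the *coupled rank*, and a coupled PD that attains it is a *coupled CPD*. For $N=1$ these are the usual rank and CPD.

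We say that a coupled PD *refines* (2.1) if its terms form $R$ groups such that the $r$th group has $L_r$ terms, has third-mode vectors proportional to $\mathbf c^{(r)}$, and sums to the $r$th term of (2.1).

**2.1. Representation in $V$.** Put $M_r=(\mathbf A^{(r,n)}\mathbf B^{(r,n)T})_{n=1}^N\in\Sigma_{L_r}$. Applying a left inverse of $\mathbf C$ to a coupled PD gives
$$M_r=\sum_{q=1}^Q\gamma_{rq}p_q,\qquad r\in\{1,\dots,R\}.\tag{2.2}$$
Conversely, (2.2) gives a coupled PD with $\widehat{\mathbf c}_q=\sum_r\gamma_{rq}\mathbf c^{(r)}$. Hence the coupled rank is the least number of elements of $\Sigma_1$ whose span contains all $M_r$.

In a coupled CPD the $p_q$ are linearly independent, so the $\widehat{\mathbf c}_q$ are necessarily given by this formula. Such a CPD refines (2.1) if and only if the supports
$$S_r=\{q:\gamma_{rq}\ne0\}$$
are pairwise disjoint and $|S_r|=L_r$ for all $r$.

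## 3. Coupled rank of a generic coupled BTD

**THEOREM 3.1.** *Fix integers $N,L\ge1$ and real numbers $\omega\ge1$, $\varepsilon>0$. There is an $I_0$ with the following property. Assume that*
$$I_0\le I\le J\le\omega I,\qquad R_{\rm tot}\le0.21NI^2,$$
*and put*
$$x=\frac{N\sum_rL_r(L_r-1)}{NIJ-R_{\rm tot}}.$$
*Then the following hold for generic $\{\mathbf A^{(r,n)},\mathbf B^{(r,n)}\}$ and every $\mathbf C$ of full column rank.*

(i) *The coupled rank of (2.1) lies between $\sum_{r>x+\varepsilon}L_r$ and $\sum_{r>x-\varepsilon}L_r$. In particular, if no positive integer is within $\varepsilon$ of $x$, it equals*
$$L_{\lfloor x\rfloor+1}+\dots+L_R.$$

(ii) *If $x<1-\varepsilon$, every coupled CPD refines (2.1).*

The number $x$ has a simple interpretation. The ways of splitting $M_r$ into $L_r$ elements of $\Sigma_1$ depend on $NL_r(L_r-1)$ parameters. Asking the span of all the pieces to contain one more element of $V$ amounts to $NIJ-R_{\rm tot}$ equations. The theorem says that this freedom can be used in full, and that away from the steps no other saving is possible.

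**3.1. Terms of equal rank.** Let $L_1=\dots=L_R=L\ge2$. Then $x=k$ corresponds to
$$R=R_k:=\frac{kIJ}{L(L-1)+kL/N}.$$

**COROLLARY 3.2.** *Fix $N\ge1$, $L\ge2$, and $\varepsilon>0$, and let $I=J$ be large enough. Consider (2.1) with all $L_r=L$, generic $\{\mathbf A^{(r,n)},\mathbf B^{(r,n)}\}$, and $\mathbf C$ of full column rank.*

(i) *If $R\ge(1+\varepsilon)R_1$, the coupled rank is at most $(R-1)L$. Hence no coupled CPD refines (2.1).*

(ii) *If $N(L-1)\ge4$ and $R\le(1-\varepsilon)R_1$, the coupled rank is $RL$ and every coupled CPD refines (2.1).*

(iii) *For the five pairs $(N,L)$ with $N(L-1)\le3$, the conclusion of (ii) holds for $R\le0.42R_1$.*

*Proof.* Part (i) is Proposition 4.2 below with $k=1$. We have $R_1L=NI^2/(N(L-1)+1)$, so $RL\le0.21NI^2$ in both (ii) and (iii). Since $x\le R/R_1$ for $R\le R_1$, Theorem 3.1(ii) applies with a smaller $\varepsilon$. ∎

For example, take $N=1$, $L=10$, $I=J\to\infty$, and $R/I^2\to\alpha$. The rank is eventually
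$$\begin{cases}10R,&0\le\alpha<1/100,\\10R-10,&1/100<\alpha<1/55,\\10R-20,&1/55<\alpha<0.021.\end{cases}$$
By [5], the BTD is generically unique in all three cases.

**3.2. Remark on unshared terms.** It matters that every term is present in every tensor. Let $N=R$ and $\mathcal X^{(n)}=(\mathbf E_n+\mathbf F_n)\circ\mathbf c^{(n)}$, with generic rank-1 matrices $\mathbf E_n,\mathbf F_n$. With $\mathbf c^{(0)}=\sum_r\mathbf c^{(r)}$ we have
$$\mathcal X^{(n)}=\mathbf E_n\circ\mathbf c^{(n)}+\mathbf F_n\circ\mathbf c^{(0)}-\sum_{1\le r\le R,\ r\ne n}\mathbf F_n\circ\mathbf c^{(r)}.$$
The coupled rank is thus at most $R+1$, whereas splitting gives $2R$ terms. This is the parity check construction used in codes for private information retrieval [7].

## 4. Upper bound on the coupled rank

We show that the last $R-k$ terms can be split so that their pieces also span $M_1,\dots,M_k$. No asymptotic assumption is needed in this section. Fix $k\ge1$, and put
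$$D_\ell=N\ell(\ell-1)+k\ell,\qquad D=D_L.$$

**4.1. An auxiliary result on sums of subspaces.** A *block of size $\ell$* consists of vectors $\mathbf a_l^{(n)}\in\mathbb C^I$, $\mathbf b_l^{(n)}\in\mathbb C^J$, and $\lambda_l\in\mathbb C^k$, for $l\le\ell$ and $n\le N$. Put $p_l=(\mathbf a_l^{(n)}\mathbf b_l^{(n)T})_n$, and let $\iota_n$ embed $\mathbb C^{I\times J}$ as the $n$th component of $V$. We associate with the block the subspace
$$W=\sum_lp_l\otimes\mathbb C^k+\operatorname{span}\big\{\iota_n(\mathbf a_{l'}^{(n)}\mathbf b_l^{(n)T})\otimes(\lambda_l-\lambda_{l'}):l\ne l',\ n\le N\big\}\tag{4.1}$$
of $V\otimes\mathbb C^k$. For a generic block, $\dim W=D_\ell$.

**LEMMA 4.1.** *Consider generic blocks of sizes at most $L$ whose subspaces (4.1) have dimensions adding up to more than $km+LD^2$. Then these subspaces span $V\otimes\mathbb C^k$.*

*Proof.* We follow [1, Lemma 3.2]. Discard the blocks of every size that occurs at most $D$ times, and set aside $D$ blocks of each remaining size. The other subspaces have total dimension greater than $km$, so their sum $U_0$ is not direct. Hence the subspace $W$ of a further generic block, of a suitable size, meets $U_0$ nontrivially.

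Obtain $U_j$ from $U_{j-1}$ by adding one of the blocks set aside for each size. The numbers $\dim(W\cap U_j)$, $0\le j\le D$, are nondecreasing and lie in $\{1,\dots,D\}$. Therefore $W\cap U_j=W\cap U_{j+1}$ for some $j<D$.

Thus adding to $U_j$ a generic summand of a size already present does not change $W\cap U_j$. By symmetry between summands of equal size, neither does exchanging a summand for a new generic one. Exchanging all of them shows that a fixed nonzero vector of $W\cap U_j$ lies in a generic sum of the same type as $U_j$.

The vectors that lie in a generic sum of this type therefore form a nonzero subspace. It is invariant under $(GL_I\times GL_J)^N\times GL_k$ and under permutations of the $N$ components. These maps together act irreducibly on $V\otimes\mathbb C^k$, so the subspace is the whole space. ∎

**4.2. Removing $k$ block terms.**

**PROPOSITION 4.2.** *If*
$$\sum_{r=1}^RD_{L_r}>km+D(k+2kI+LD),\tag{4.2}$$
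*then the coupled rank of (2.1) is generically at most $\sum_{r>k}L_r$.*

*Proof.* Take a block of size $L_r$ for each $r>k$. Within each block and for each $n$, we require the $\mathbf a_l^{(n)}$ to be linearly independent, and likewise the $\mathbf b_l^{(n)}$. On these data define
$$\Phi=(\Phi_1,\Phi_2),\qquad\Phi_1=\Big(\sum_lp_{rl}\Big)_{r>k},\qquad\Phi_2=\sum_{r>k}\sum_lp_{rl}\otimes\lambda_{rl}.$$
The map $\Phi_1$ is a submersion onto the manifold of tuples in $\prod_{r>k}\Sigma_{L_r}$ whose components have rank exactly $L_r$.

Changing the $\lambda_{rl}$ leaves $\Phi_1$ fixed. So does the substitution
$$\mathbf a_l^{(n)}\to\mathbf a_l^{(n)}+t\,\mathbf a_{l'}^{(n)},\qquad\mathbf b_{l'}^{(n)}\to\mathbf b_{l'}^{(n)}-t\,\mathbf b_l^{(n)}$$
within one block. The resulting changes of $\Phi_2$ span the subspaces (4.1). Hence $\Phi$ is a submersion wherever these subspaces span $V\otimes\mathbb C^k$.

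By (4.2), we can reserve $2kI$ of the blocks and apply Lemma 4.1 to the others, which we choose generically. Write their contribution to $\Phi_2$ as $\sum_{j\le k}Y_j\otimes\mathbf e_j$. Splitting each row into two nonzero rows expresses $-Y_j$ as a sum of $2I$ elements of $\Sigma_1$ with no zero component. Make each such element the first piece of a reserved block, with $\lambda_1=\mathbf e_j$ and all other $\lambda_l=0$. We obtain a point at which $\Phi$ is a submersion and $\Phi_2=0$.

The image of $\Phi$ thus contains $\mathcal O\times\mathcal O'$, where $\mathcal O$ and $\mathcal O'$ are nonempty and open in the Euclidean topology and $0\in\mathcal O'$. Since $\Phi_2$ is linear in the $\lambda_{rl}$, the image contains $\mathcal O\times(V\otimes\mathbb C^k)$.

For $(M_r)_{r>k}\in\mathcal O$ and arbitrary $M_1,\dots,M_k$, we can therefore solve $\Phi_1=(M_r)_{r>k}$ and $\Phi_2=\sum_{j\le k}M_j\otimes\mathbf e_j$. The $\sum_{r>k}L_r$ elements $p_{rl}$ then span all $M_r$. The rank bound defines a constructible subset of $\prod_r\Sigma_{L_r}$ that contains a nonempty Euclidean open set, so it holds generically. ∎

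To obtain the upper bound in Theorem 3.1, take $k=\lfloor x-\varepsilon\rfloor$. There is nothing to prove if $k\le0$. Otherwise $k$ is bounded in terms of $N$ and $L$, and
$$\sum_rD_{L_r}-km=(x-k)(m-R_{\rm tot})\ge0.79\,\varepsilon m.$$
Hence (4.2) holds for large $I$.

## 5. Lower bound on the coupled rank

We first show that the $p_q$ in a short representation (2.2) are close to algebraically independent. This settles the case where all supports $S_r$ are small. We then show that at most $x+o(1)$ terms have to be removed to reach that case.

In subsections 5.1–5.3 we assume that $I$ is large and that
$$I\le J\le2\omega I,\qquad R_{\rm tot}\le0.212NI^2,\qquad Q\le0.215NI^2.\tag{5.1}$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $I\to\infty$ and are uniform in everything except $N,L,\omega$. In particular, $o(R)$ means $R$ times a quantity that tends to zero with $1/I$, even if $R$ is small.

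**5.1. Auxiliary results on transcendence degree.** Let $\mathbb K\subset\mathbb C$ be a countable field. For finite tuples $z,y$ of complex numbers, let $h(z\mid y)$ be the transcendence degree of $\mathbb K(z,y)$ over $\mathbb K(y)$. We omit $y$ when it is empty. Enlarging $y$ cannot increase $h(z\mid y)$, and
$$h(z,z'\mid y)=h(z\mid y)+h(z'\mid z,y).$$
If $z$ lies on an algebraic set defined over $\mathbb K(y)$, then $h(z\mid y)$ is at most the local dimension of that set at $z$.

We call $M=(M_1,\dots,M_R)$ *general* if $h(M)=\sum_r\dim\Sigma_{L_r}$, and we assume this from now on. Subfamilies of $M$ are then general too. The tangent space $T_r$ of $\Sigma_{L_r}$ at $M_r$ consists of the tuples with components $\mathbf A^{(r,n)}\mathbf Y_n^T+\mathbf Z_n\mathbf B^{(r,n)T}$. If a vector $v$ and a subspace $P$ are defined over $\mathbb K(y)$, then
$$M_r\in v+P\quad\Longrightarrow\quad h(M_r\mid y)\le\dim(P\cap T_r).\tag{5.2}$$
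Indeed, $P\cap T_r$ contains the tangent space of $(v+P)\cap\Sigma_{L_r}$ at $M_r$.

Let $p_1,\dots,p_Q\in\Sigma_1$ be arbitrary. They may be zero or linearly dependent. Write $p_S=(p_q)_{q\in S}$, and define the *defect*
$$\Delta(S\mid y)=d|S|-h(p_S\mid y)\ge0,\qquad\Delta=\Delta(\{1,\dots,Q\}).$$
For disjoint $S$ and $S'$ we have
$$\Delta(S\cup S'\mid y)=\Delta(S\mid y)+\Delta(S'\mid y,p_S).\tag{5.3}$$
In particular, the defect is monotone in $S$.

**LEMMA 5.1.** *Every subspace $U\subseteq V$ satisfies $\dim(U\cap\Sigma_1)\le d-\operatorname{codim}(U)/J$.*

*Proof.* The torus that scales the rows and columns of all components preserves $\Sigma_1$, and it acts on the $m$ entries by distinct characters. So the closure of the orbit of $U$ in the Grassmannian contains a coordinate subspace. By upper semicontinuity of $\dim(U\cap\Sigma_1)$, we may assume that $U$ is this subspace.

Suppose that $U$ prescribes $z_n$ zeros in component $n$. If a nonzero matrix $\mathbf a\mathbf b^T$ has these zeros, then $\mathbf a$ and $\mathbf b$ together have at least $z_n/J$ zero entries. Such matrices, together with the zero matrix, form a set of dimension at most $I+J-1-z_n/J$. Now sum over $n$. ∎

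**LEMMA 5.2.** *Let $Y=\sum_{q\in S}\lambda_qp_q$ with nonzero scalars $\lambda_q$, and put $\nu=|S|$. If*
$$\nu\le2I\log I,\qquad\Delta(S\mid y)\le I^{3/4}\nu,\qquad h(Y\mid y)\le I^{7/4},$$
*then $d\nu\le(1+o(1))\,h(Y\mid y)$.*

*Proof.* We first derive an inequality that does not use the three bounds. Write $p_q^{(n)}=\mathbf a_q^{(n)}\mathbf b_q^{(n)T}$. Let $\alpha_n$ and $\beta_n$ be the dimensions of the spans of the $\mathbf a_q^{(n)}$ and of the $\mathbf b_q^{(n)}$, $q\in S$. Let $\rho_n$ be the rank of $Y^{(n)}$. Sylvester's inequality gives $\alpha_n+\beta_n\le\nu+\rho_n$.

The two spans contain the column and row spaces of $Y^{(n)}$. Given $Y$, they are therefore specified by $\alpha_n+\beta_n-2\rho_n\le\nu-\rho_n$ further vectors. The $\mathbf a_q^{(n)},\mathbf b_q^{(n)}$ are then specified by at most $2\nu^2$ coefficients. Hence
$$h(p_S\mid Y,y)\le J\sum_n(\nu-\rho_n)+2N\nu^2.$$
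Also $h(Y\mid y)\le(I+J-1)\sum_n\rho_n$. Combining these with $h(p_S\mid y)\le h(Y\mid y)+h(p_S\mid Y,y)$ gives
$$\Delta(S\mid y)\ge\theta\big(d\nu-h(Y\mid y)\big)-2N\nu^2,\qquad\theta=\frac{I-1}{I+J-1}.\tag{5.4}$$
By (5.1), $\theta$ is bounded away from zero.

Suppose that $\nu\ge I^{4/5}$. Choose $S_0\subseteq S$ of size $\lceil I^{4/5}\rceil$, and put $y'=(y,p_{S\setminus S_0})$ and $Y_0=\sum_{q\in S_0}\lambda_qp_q$. Then $h(Y_0\mid y')\le I^{7/4}+\nu$. By (5.3) and (5.4), $\Delta(S\mid y)\ge\Delta(S_0\mid y')$ is at least a positive constant times $I^{9/5}$. This contradicts $\Delta(S\mid y)\le2I^{7/4}\log I$.

Hence $\nu<I^{4/5}$, and (5.4) gives $d\nu-h(Y\mid y)=O(I^{4/5}\nu)=o(d\nu)$. ∎

The next proof uses the stratification that underlies geometric rank [9].

**LEMMA 5.3.** *Suppose that $\sum_qp_q\otimes\lambda_q=0$, where the list $\lambda_1,\dots,\lambda_Q\in\mathbb C^k$ contains $kI+J$ disjoint bases. Then $\Delta\ge k(m-Q)$.*

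*Proof.* Keep the $\lambda_q$ fixed. We claim that the solutions $(\mathbf a_q,\mathbf b_q)_q$ of
$$\sum_q\mathbf a_q\otimes\lambda_q\otimes\mathbf b_q=0$$
form a set $\mathcal W$ of codimension at least $kIJ$.

Let $H\subseteq\mathbb C^I\otimes\mathbb C^k$ have codimension $z$. Along one basis, the conditions $\mathbf a_q\otimes\lambda_q\in H$ impose at least $z$ independent linear equations, because $(\mathbf a_q)\mapsto\sum\mathbf a_q\otimes\lambda_q$ is bijective there. The subspaces $H$ depend on at most $kIz$ parameters. So the tuples $(\mathbf a_q)$ for which the span of the $\mathbf a_q\otimes\lambda_q$ has codimension $z$ form a set of codimension at least $(kI+J)z-kIz=Jz$. For each such tuple, the $\mathbf b_q$ satisfy $J(kI-z)$ independent linear equations. This proves the claim.

The solutions in $\Sigma_1^Q$ of the given relation form the image of $\mathcal W^N$ under a map whose fibers have dimension at least $NQ$. Hence $h(p\mid\lambda)\le dQ-km$. Since $h(\lambda)\le kQ$, the lemma follows. ∎

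**5.2. Intersections with the tangent spaces.**

**PROPOSITION 5.4.** *The span $P$ of $p_1,\dots,p_Q$ satisfies*
$$\sum_{r=1}^R\dim(P\cap T_r)\le0.96\,\Delta+O(Q).$$

*Proof.* Partition $\{1,\dots,R\}$ greedily into groups $\mathcal G$ with $\sum_{r\in\mathcal G}L_r\le I$. There are at most $R_{\rm tot}/(I-L)+1\le0.213NI$ groups. Fix one, and put $e_{\mathcal G}=\sum_{r\in\mathcal G}\dim(P\cap T_r)$.

For each $n$, the column spaces of the $M_r^{(n)}$, $r\in\mathcal G$, are independent, and so are the row spaces. In suitable bases, each $T_r$ is therefore a coordinate subspace on a set $\Theta_r$ of $O(I)$ positions. Every position lies in at most two of the $\Theta_r$.

Order the $m$ positions. For a subspace $U$, let $\operatorname{in}(U)$ be the set of first nonzero positions of its nonzero vectors. This set has $\dim U$ elements and grows with $U$.

Let $0<u<0.78$, and put $v=0.22/(1-u)$. Choose $G\subseteq\mathcal G$ by omitting each index independently with probability $\sqrt v$, and put $T_G=\sum_{r\in G}T_r$. We estimate the mean of $\dim(P\cap T_G)$ from both sides.

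*Lower estimate.* The set $\operatorname{in}(P\cap T_G)$ contains $\operatorname{in}(P\cap T_r)\subseteq\Theta_r$ for all $r\in G$. A position that lies in one of the sets $\operatorname{in}(P\cap T_r)$, $r\in\mathcal G$, is covered with probability $1-\sqrt v\ge(1-v)/2$. A position that lies in two is covered with probability $1-v$. Hence
$$\mathbb E\dim(P\cap T_G)\ge\tfrac12(1-v)\,e_{\mathcal G}.\tag{5.5}$$

*Upper estimate.* The dimension of $P\cap T_G$ is at most the number of $q$ such that
$$p_q\in T_G+\operatorname{span}(p_1,\dots,p_{q-1}).\tag{5.6}$$
Put $y_q=(M_{\mathcal G},p_1,\dots,p_{q-1})$ and $\Delta_q=d-h(p_q\mid y_q)$. Let $U_q$ be the smallest subspace that contains $p_q$ and is defined over $\mathbb K(y_q)$. It does not depend on $G$, and Lemma 5.1 gives $\operatorname{codim}U_q\le J\Delta_q$.

Suppose that $\Delta_q\le uNI$, so that $\dim U_q\ge(1-u)m$. Let $\xi$ be the number of positions of $\operatorname{in}(U_q)$ outside $\bigcup_{r\in G}\Theta_r$. Then $\mathbb E\xi\ge v(1-u)m=0.22m$. The indicator of each position is independent of all but $O(I)$ others, so $\operatorname{Var}\xi=O(I^3)$.

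The subspace in (5.6) is defined over $\mathbb K(y_q)$. If (5.6) holds, it therefore contains $U_q$, and
$$\xi\le\dim U_q-\dim(U_q\cap T_G)\le Q\le0.215m.$$
By Chebyshev's inequality this has probability $O(1/I)$, uniformly in $u$. Together with (5.5), we obtain
$$\tfrac12(1-v)\,e_{\mathcal G}\le|\{q:\Delta_q>uNI\}|+O(Q/I).$$

Now integrate over $u$. Since $\int_0^{0.78}(1-v)\,du=0.78+0.22\ln0.22>0.446$, this gives
$$0.223\,e_{\mathcal G}\le\frac1{NI}\sum_q\Delta_q+O(Q/I).\tag{5.7}$$
Here
$$\sum_q\Delta_q=dQ-h(p\mid M_{\mathcal G})=\Delta+h(M_{\mathcal G})-h(M_{\mathcal G}\mid p).$$
Because $M$ is general,
$$\sum_{\mathcal G}\big(h(M_{\mathcal G})-h(M_{\mathcal G}\mid p)\big)\le h(M)-h(M\mid p)\le h(p)\le dQ.$$
Summing (5.7) over the groups yields $0.223\sum_r\dim(P\cap T_r)\le0.213\,\Delta+O(Q)$. ∎

By (1.1), the inequality $h(M)\le h(p)+\sum_rh(M_r\mid p)$ can be written as
$$\Delta\le d(Q-R_{\rm tot})+N\sum_rL_r(L_r-1)+\sum_rh(M_r\mid p).\tag{5.8}$$
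If all $M_r$ lie in $P$, then (5.2) and Proposition 5.4 bound the last sum by $0.96\Delta+O(Q)$. This proves the following.

**COROLLARY 5.5.** *If (2.2) holds, then $0\le\Delta\le25d(Q-R_{\rm tot})+O(Q+R)$.*

**5.3. Representations with small supports.** We call (2.2) *sparse* if $|S_r|\le2I\log I$ for all $r$. An index $q$ is *private* if it belongs to exactly one $S_r$.

**LEMMA 5.6.** *If (2.2) is sparse and $Q\le R_{\rm tot}+R/I$, then at least $R_{\rm tot}-o(R)$ indices are private.*

*Proof.* Delete the indices that lie in no $S_r$. Corollary 5.5 gives $Q\ge R_{\rm tot}-O(R/I)$ and $\Delta=O(R)$. This settles $R=1$, so let $R\ge2$.

Choose a set $Z$ of indices that maximizes $\Delta(Z)-I^{3/4}|Z|$. Comparing it with $\emptyset$ and with $Z\cup S$, and using (5.3), gives
$$|Z|=O(RI^{-3/4}),\qquad\Delta(S\mid p_Z)\le I^{3/4}|S|\quad\text{whenever }S\cap Z=\emptyset.$$

Put $\kappa=\lceil RI^{-3/2}\rceil=O(I^{1/2})$. For $G\subseteq\{1,\dots,R\}$ with $|G|\le\kappa$, let $S(G)=(\bigcup_{r\in G}S_r)\setminus Z$. Choose integers $t_r$ such that $\lambda_q=\sum_{r\in G}t_r\gamma_{rq}$ is nonzero for all $q\in S(G)$. The element
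$$Y=\sum_{q\in S(G)}\lambda_qp_q=\sum_{r\in G}t_rM_r-\sum_{q\in Z}\lambda_qp_q$$
satisfies $h(Y\mid p_Z)\le d\sum_{r\in G}L_r+|Z|=O(I^{3/2})$. Provided that $|S(G)|\le2I\log I$, Lemma 5.2 gives
$$|S(G)|\le(1+o(1))\Big(\sum_{r\in G}L_r+|Z|/d\Big).\tag{5.9}$$

By sparsity the proviso holds for $|G|=1$, and then (5.9) gives $|S(G)|=O(I^{1/4})$. Consequently $|S(G)|=O(I^{3/4})$ for $|G|=\kappa$, so (5.9) applies to these sets too. As $|Z|/d=o(\kappa)$, we get
$$|S(G)|\le\sum_{r\in G}L_r+o(\kappa)\qquad\text{for }|G|=\kappa.\tag{5.10}$$

Let $Q_1$ and $Q_2$ count the private and the nonprivate indices outside $Z$. Choose $G$ uniformly among the sets of size $\kappa$. A private index outside $Z$ lies in $S(G)$ with probability $\kappa/R$. For a nonprivate one the probability is at least
$$\frac\kappa R\Big(2-\frac{\kappa-1}{R-1}\Big)\ge\frac{3\kappa}{2R}.$$
Averaging (5.10) gives $Q_1+\frac32Q_2\le R_{\rm tot}+o(R)$. On the other hand, $Q_1+Q_2=Q-|Z|\ge R_{\rm tot}-o(R)$. Hence $Q_1\ge R_{\rm tot}-o(R)$. ∎

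**PROPOSITION 5.7.** *Let (2.2) be sparse.*

(i) *If $|\bigcup_rS_r|\le R_{\rm tot}$, then the $S_r$ are pairwise disjoint and $|S_r|=L_r$ for all $r$.*

(ii) *Every $G\subseteq\{1,\dots,R\}$ satisfies $|\bigcup_{r\in G}S_r|\ge\sum_{r\in G}L_r$.*

*Proof.* Part (ii) follows by applying (i) to a subfamily. We prove (i) by induction on $R$, with $I$ fixed and large. The case $R=0$ is trivial.

Delete the unused indices. By Lemma 5.6 there are more than $R_{\rm tot}-R$ private indices, so some $S_r$ contains at least $L_r$ of them. The other supports then cover at most $R_{\rm tot}-L_r$ indices. By induction they are disjoint and have the stated sizes. It follows that $S_r$ has exactly $L_r$ private indices.

Put $\nu=|S_r|$ and $G=\{s:S_s\cap S_r\ne\emptyset\}$. Then $|G|\le\nu$, and $\bigcup_{s\in G}S_s$ has exactly $\sum_{s\in G}L_s$ elements. Corollary 5.5 for this subfamily, together with monotonicity, gives $\Delta(S_r)=O(\nu)$. Lemma 5.2 with $Y=M_r$ now gives $\nu\le(1+o(1))L_r$. Hence $\nu=L_r$, and all indices of $S_r$ are private. ∎

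**5.4. Completion of the proof of Theorem 3.1.** By subsection 2.1, the conclusions are constructible conditions on $M$, defined over $\mathbb Q$. It is thus enough to prove them for $M$ general over $\mathbb Q$. Let (2.2) come from a coupled CPD, so that $Q\le R_{\rm tot}$.

Call $E\subseteq\{1,\dots,R\}$ *dense* if every nontrivial linear combination of the rows $(\gamma_{rq})_q$, $r\in E$, has more than $I\log I$ nonzero entries. The empty set is dense, and subsets of dense sets are dense.

*Step 1. Dense sets have bounded size.* Let $E$ be dense, with $|E|=k$ fixed. Put $\ell=\sum_{r\in E}L_r$, $I'=I-\ell$, and $J'=J-\ell$. Over the field $\mathbb K'=\mathbb Q(M_E)$, choose matrices $\mathbf G_n\in\mathbb C^{I'\times I}$ and $\mathbf H_n\in\mathbb C^{J'\times J}$ of full row rank that annihilate the column and the row spaces of the $M_r^{(n)}$, $r\in E$, respectively. For $Y\in V$, put
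$$Y'=(\mathbf G_nY^{(n)}\mathbf H_n^T)_{n=1}^N.$$
Primes will refer to the format $I'\times J'$, the field $\mathbb K'$, and the terms $r\notin E$.

This map is defined over $\mathbb K'$ and sends $\Sigma_{L_r}$ onto $\Sigma'_{L_r}$. So $(M_r')_{r\notin E}$ is general over $\mathbb K'$. For large $I$, the assumptions (5.1) hold in the new format.

Since $M_r'=0$ for $r\in E$, we have $\sum_qp_q'\otimes\lambda_q=0$ with $\lambda_q=(\gamma_{rq})_{r\in E}$. Because $E$ is dense, the $\lambda_q$ still span $\mathbb C^k$ after at most $I\log I$ of them are removed. We can therefore extract $kI'+J'$ disjoint bases, and Lemma 5.3 gives
$$\Delta'\ge k(m-R_{\rm tot})-O(k^2I).\tag{5.11}$$

Corollary 5.5 gives $\Delta'\le25dkL+cI^2$, with $c$ independent of $k$. Fix an integer $k_0>c/0.79$. Since $m-R_{\rm tot}\ge0.79I^2$, there is no dense set of size $k_0$ when $I$ is large.

*Step 2. Reduction to small supports.* Let $E$ be a maximal dense set, and let $k=|E|<k_0$. For $r\notin E$, some nontrivial combination of the rows in $E\cup\{r\}$ has at most $I\log I$ nonzero entries. It must involve row $r$. After projection it expresses $M_r'$ through at most $I\log I\le2I'\log I'$ of the $p_q'$.

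We thus have a sparse representation of $(M_r')_{r\notin E}$. Denote its supports by $S_r'$. Proposition 5.7(ii) gives
$$Q\ge\sum_{r\notin E}L_r\ge\sum_{r>k}L_r.$$
If $k=0$, then (2.2) itself is sparse, and the CPD refines (2.1) by Proposition 5.7(i). Both parts of the theorem therefore follow once we show that $k\le x+o(1)$.

*Step 3. The sharp bound on $k$.* We may assume $k\ge1$. Then $LR\ge Q>I\log I$, so
$$Q\le R'_{\rm tot}+kL\le R'_{\rm tot}+R'/I'.$$
Let $F$ be the set of indices that are not private for the supports $S_r'$, including the unused ones. Lemma 5.6 gives $|F|=o(I^2)$.

Rescale each $p_q'$ with $q\notin F$ so that its coefficient in the sparse representation is 1. From now on the defects refer to the rescaled elements. The bound (5.11) remains valid, since the $\lambda_q$ only change by nonzero factors.

We first show that $F$ has small defect. Let $B$ be the set of $r\notin E$ for which $S_r'$ has fewer than $L_r$ private indices. By Proposition 5.7(ii),
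$$\sum_{r\in B}L_r\le\sum_{r\in B}(L_r-1)+|F|,$$
so $|B|\le|F|$. The set $F^+=F\cup\bigcup_{r\in B}S_r'$ omits the private indices of all other terms. Hence $|F^+|\le\sum_{r\in B}L_r+kL$. Corollary 5.5 for the terms in $B$ and the indices in $F^+$ gives
$$\Delta'(F)\le\Delta'(F^+)=O(I+|B|)=o(I^2).$$

Let $P_F$ be the span of $p_F'$. Each $M_r'$, $r\notin E$, is the sum of its private elements and an element of $P_F$. By (5.2) and Proposition 5.4, applied to $p_F'$,
$$\sum_{r\notin E}h'(M_r'\mid p')\le\sum_{r\notin E}\dim(P_F\cap T_r')\le0.96\,\Delta'(F)+O(|F|)=o(I^2).$$
Inserting this into (5.8) gives
$$\Delta'\le N\sum_rL_r(L_r-1)+o(I^2)=x(m-R_{\rm tot})+o(I^2).$$
Comparison with (5.11) yields $k\le x+o(1)$. ∎

## 6. Conclusion

For large generic coupled BTDs with bounded $N$, $L_r$, and $J/I$, a common factor of full column rank, and $R_{\rm tot}\le0.21NI^2$, we determined the coupled rank exactly outside narrow transition windows. Below the first transition every coupled CPD displays the block terms. Above it, some block terms are absorbed by the splittings of the others, although the BTD may still be unique.

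The results are asymptotic, and the proof gives no practical value of $I_0$. The constant $0.21$ comes from Proposition 5.4, whereas the upper bound needs no such restriction. We do not know whether the formula persists for $R_{\rm tot}\le(1-\varepsilon)NIJ$. For this reason, in the five cases of Corollary 3.2(iii), which include a single tensor with $L\in\{2,3,4\}$, the threshold is located only within a factor of $2.4$.
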